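# Using the abstract $k$-nearest neighbor restricted Delaunay complex to estimate a smooth density support up to conformal maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ is drawn from a density that is positive and Lipschitz on its support, a compact connected domain of $\mathbb R^d$, $d\ge2$, with smooth boundary. Aaron proposed to estimate the topology of the support by the Delaunay complex restricted to the $k_n$ nearest neighbors. We ask what this complex retains once all coordinates are erased, for $2^{d+2}\ln n\le k_n=n^{o(1)}$. Asymptotically, it determines the support and the density up to a conformal map. For $d\ge3$, the support, the density and the sample points can all be consistently estimated from it, up to one Möbius transformation. For $d=2$ we prove that it retains nothing more: samples from conformally equivalent distributions can be coupled so that their complexes are identical with probability tending to one. In the plane, the total variation distance between the laws of two such complexes therefore tends to $0$ if the distributions are conformally equivalent, and to $1$ otherwise.

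**key words:** Delaunay complex, Support estimation, Conformal invariance, Topological data analysis.

## 1 Introduction, notations and hypotheses

### 1.1 Introduction

Suppose that $X=(X_1,\dots,X_n)$ are independent points of $\mathbb R^d$ with unknown density $f$ and support $S$. A standard way to study the topology of $S$ is to build a simplicial complex on the sample and then to work only with its list of simplices. The restricted Delaunay complex of Edelsbrunner and Shah [7] is a natural choice, but it requires knowing $S$. Aaron [2] proposed the following substitute, with $k$ of order $\ln n$, together with a peeling operation that cleans it near its boundary.

**Definition 1.** $D_k(X)$ consists of the Delaunay simplices of $X$ all of whose edges belong to the $k$-nearest neighbor graph. The *abstract complex* $K_n(X)$ is the family of subsets of $\{1,\dots,n\}$ that index these simplices.

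Either the symmetric or the mutual neighbor graph may be used throughout.

Later work gave topological guarantees and convergence rates for other estimators of a smooth support or of its boundary [3, 1]. Here we return to the complex and ask which properties of $(S,f)$ can be read from $K_n(X)$. It was designed to keep the homeomorphism type of $S$. We show that it keeps the conformal type of the pair $(S,f)$, and that in the plane this is the complete answer. For two planar distributions satisfying the hypotheses of Section 1.2, with samples $X$ and $X'$,

$$
d_{TV}\big(K_n(X),K_n(X')\big)\longrightarrow
\begin{cases}0&\text{if a conformal map sends }(S,f)\text{ to }(S',f'),\\ 1&\text{otherwise,}\end{cases}\tag{1}
$$

where $d_{TV}$ is the total variation distance between the laws.

The closest earlier result is due to Benjamini and Schramm [5]. They proved that, in dimensions 2 and 3, crossing probabilities of Voronoi percolation are asymptotically unchanged by a conformal change of metric. We borrow their starting point: such a change distorts small circles only at third order, so it creates few defects in the Delaunay graph. They show that the defects do not affect crossing probabilities. For conformal maps between planar domains, we show that the defects are invisible to *every* function of the complex, including those involving its boundary.

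Recovering geometry from an unweighted graph has also been studied for the full $k$-nearest neighbor graph, with $k$ growing like a power of $n$ [11, 15, 8]. There one recovers Euclidean information, which (1) rules out for the planar restricted Delaunay complex. Our positive results use the methods of first-passage percolation, studied on planar Poisson–Delaunay graphs in [16, 12]. We combine Talagrand's inequality [14] with rotation invariance, used as by Howard and Newman [9]. Conformal metrics arise as limits of power-weighted shortest paths in [10].

Section 2 shows that a graph distance built from Aaron's peeling estimates the Riemannian distance with length element $f^{1/d}|dx|$, at a polynomial rate.

Section 3 deduces the second line of (1) in every dimension $d\geq 2$. For $d\ge3$ it gives consistent estimators of $S$, $f$ and $X$ up to a Möbius transformation.

Section 4 contains the main new argument, a coupling that proves the first line of (1). The defects are hidden among a much larger number of nearly degenerate configurations, which behave like independent coin tosses.

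### 1.2 Hypotheses and notations

A *model* is a pair $(S,f)$ satisfying the first two hypotheses below. The third is always assumed.

- **H1:** $S\subset\mathbb R^d$, $d\ge2$, is a compact connected $d$-dimensional submanifold with $C^\infty$ boundary.
- **H2:** $f$ is a probability density, positive and Lipschitz on $S$ and zero elsewhere.
- **H3:** $k=k_n\ge2^{d+2}\ln n$ and $\ln k/\ln n\to0$.

The value $k_n^*$ proposed in [2] satisfies **H3**.

Two models are *conformally equivalent* if some homeomorphism $\phi:S\to S'$ is a conformal diffeomorphism between the interiors and satisfies $\phi_*f=f'$. Here $\phi_*f$ is the density of $\phi(X_1)$, and $\phi$ may reverse orientation.

We use the following notation.

- $\mu$ is the law of $X_1$, $V$ is volume, $\mathcal B(x,u)$ is an open ball, and $\theta_d=V(\mathcal B(0,1))$.
- $C$ denotes positive constants that may depend on the models and change from line to line. We write $a_n\lesssim b_n$ for $a_n\le n^{o(1)}b_n$. All statements are for $n$ large enough.
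- $r=k\,n^{-1/d}$ and $v=k^{3/4}n^{-1/d}$. Thus $(k/n)^{1/d}=o(v)$, $v=o(r)$ and $r\lesssim n^{-1/d}$.
- $\rho(x,y)$ is the infimum of $\int f^{1/d}\,|dz|$ over curves joining $x$ to $y$ in $S$. It is comparable to $|x-y|$.
- $g$ is a smooth function with bounded Hessian, $|\nabla g|\le1$ and $S=\{g\ge0\}$. It equals the signed distance to $\partial S$ near $\partial S$ and is bounded away from zero elsewhere.

Samples are in general position almost surely, and we assume that they are. The following facts are used throughout. Part (c) is a version of Theorem 1 of [2].

**Lemma 1.** *With probability at least $1-n^{-1/6}$ the following hold.*

*(a) If $A=B\cap B'$ or $A=B\setminus\overline{B'}$ for open balls $B,B'$, then*
$$\tfrac12n\mu(A)-C\ln n\le\#(X\cap A)\le2n\mu(A)+C\ln n .$$

*(b) Every point of $S$ has $k+1$ observations within distance $C(k/n)^{1/d}$. In particular, this bounds the lengths of the edges of $D_k(X)$.*

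*(c) If the Voronoi cells of $X_i$ and $X_j$ meet at a point of $S$, then $ij$ is an edge of $K_n(X)$.*

*(d) If $\operatorname{dist}(X_i,\partial S)\ge v$, then the Voronoi cell of $X_i$ lies in $S$, and every Delaunay simplex containing $X_i$ belongs to $D_k(X)$.*

*Proof.* The sets in (a) form a class of finite VC dimension. So (a) holds with probability at least $1-1/n$ by the relative deviation inequalities [6, Section 5]. It implies (b).

For $z\in S$ define $u(z)$ by $\theta_du(z)^df(z)=2.4\ln n/n$. By **H1** and **H2**, the ball $\mathcal B(z,u(z))$ has mass at least $(1.2-o(1))\ln n/n$. Apply a union bound to slightly smaller balls centered on an $n^{-1/d}$-net. Except with probability $n^{-0.2+o(1)}$, none of the balls $\mathcal B(z,u(z))$ is empty.

In the situation of (c) we then have $|X_i-X_j|\le(2+o(1))u(X_i)$. The ball of this radius around $X_i$ has mass at most $2.5\cdot2^d\ln n/n$. By Chernoff's bound, it contains $4\cdot2^d\ln n$ or more other observations with probability at most $n^{-2^d(4\ln1.6-1.5)}\le n^{-3/2}$. A union bound over $i$ gives (c).

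Finally, under the assumption of (d), part (b) shows that the cell of $X_i$ contains no point at distance $v$ from $X_i$. Being convex, it lies in $\mathcal B(X_i,v)\subset S$, and (c) applies. $\square$

## 2 Estimating distances with the peeled complex

In this section we recover the metric $\rho$ by counting edges. Edges near the boundary can be unusually long, so we locate them by peeling and penalize them.

Call a vertex *exposed* if it lies on the boundary of the polyhedron of $D_k(X)$. This can be read from $K_n(X)$. Indeed, a vertex is not exposed exactly when it belongs to a $d$-simplex and every $(d-1)$-simplex containing it lies in two $d$-simplices.

Call a vertex *peeled* if its graph distance to the exposed vertices is less than $p=\lceil n^{2/(3d)}\rceil$. These are the vertices removed by $p$ iterations of the peeling of [2]. Give weight $k$ to edges with a peeled endpoint and weight $1$ to the others. Let $W(i,j)$ be the least weight of a path from $i$ to $j$.

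**Theorem 1.** *There is a constant $\gamma>0$, depending only on $d$, with the following property. Put $\hat\rho=W/(\gamma n^{1/d})$. Under **H1**–**H3**, with probability tending to one,*
$$\max_{i,j}\big|\hat\rho(i,j)-\rho(X_i,X_j)\big|\le Cn^{-1/(3d(d+2))}.$$

We begin with a homogeneous process. For a locally finite set $\omega$, join two of its points when their Voronoi cells meet. For $x,y\in\mathbb R^d$, let $\tau_\omega(x,y)$ be the graph distance between the points of $\omega$ nearest to $x$ and to $y$, ties being broken lexicographically. This is a pseudo-metric on $\mathbb R^d$.

**Lemma 2.** *There is $\gamma>0$ such that, for large $L$, there is a set $\mathcal F_L$ of configurations in $\mathcal B(0,2L^2)$ with the following properties. It has probability at least $1-\exp(-L^{1/30})$ under the unit Poisson process. If the restriction of $\omega$ belongs to $\mathcal F_L$, then for all $x,y\in\mathcal B(0,L)$,*
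$$\big|\tau_\omega(x,y)-\gamma|x-y|\big|\le CL^{2/3},$$
*and the corresponding shortest paths stay in $\mathcal B(0,L^2)$.*

*Proof.* Divide space into cubes of side $\beta=L^{1/(20d)}$. Let $\mathcal E$ be the event that each cube meeting $\mathcal B(0,L^2)$ contains between $1$ and $2\beta^d$ points. Its complement has probability at most $CL^{2d}\exp(-L^{1/20}/C)$.

On $\mathcal E$, the Voronoi cells meeting $\mathcal B(0,L^2/2)$ have diameter at most $C\beta$, and their adjacencies depend only on the points within distance $C\beta$. The diameter bound, together with the path formed by the cells along a segment, gives
$$\frac{|x-y|}{C\beta}-1\le\tau(x,y)\le C\beta^d\Big(1+\frac{|x-y|}\beta\Big),\qquad x,y\in\mathcal B(0,L^2/4).\tag{2}$$
Shortest paths between points of $\mathcal B(0,3L)$ thus have at most $C\beta^dL$ edges and stay in $\mathcal B(0,L^2/4)$. Their lengths depend only on the cubes that define $\mathcal E$.

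**First step: concentration.** Talagrand's convex distance inequality [14, Theorem 4.1.1] has the following consequence for events $A,B$ in a product space. Suppose each $\omega\in B$ has a set of at most $m$ coordinates, in at least $q$ of which it differs from each $\omega'\in A$. Then $P(A)P(B)\le\exp(-q^2/4m)$.

Fix $x,y\in\mathcal B(0,3L)$ and $\omega,\omega'\in\mathcal E$. Let $z_0,\dots,z_l$ be a shortest path for $\omega$. At most $C\beta^dL$ cubes lie within $C\beta$ of it. Suppose that $\omega'$ differs from $\omega$ in $q$ of them, and apply the triangle inequality for $\tau_{\omega'}$ along $x,z_0,\dots,z_l,y$. At most $C\beta^dq$ steps are affected, and each costs at most $C\beta^d$ by (2). Hence
$$\tau_{\omega'}(x,y)\le\tau_\omega(x,y)+C\beta^{2d}q .$$
Let $M(|x-y|)$ be a median of $\tau(x,y)$. It depends only on $|x-y|$, by invariance of the process. Talagrand's inequality gives
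$$P\big(\mathcal E,\ |\tau(x,y)-M(|x-y|)|\ge L^{2/3}\big)\le8\exp(-L^{1/12}/C).$$
Rounding $x,y$ to lattice points changes $\tau$ by at most $C\beta^d$ on $\mathcal E$, so it changes $M$ by at most $3L^{2/3}$. By a union bound over lattice points, with probability at least $1-\exp(-L^{1/30})$ the event $\mathcal E$ holds and
$$|\tau(x,y)-M(|x-y|)|\le CL^{2/3}\quad\text{whenever }|x|,|y|\le2L.\tag{3}$$
Let $\mathcal F_L$ be this event.

**Second step: the median is almost linear.** Let $a,b\ge0$ with $a+b=L$, let $|y|=L$, and take a configuration in $\mathcal F_L$. The triangle inequality and (3) give $M(L)\le M(a)+M(b)+CL^{2/3}$.

Conversely, the polygonal line from $0$ to $y$ through a shortest path meets the sphere $|z|=a$, and afterwards the sphere $|z-y|=b$. By (2) and (3), $M(L)\ge M(a)+M(b)-CL^{2/3}$. Since $M$ is locally bounded,
$$|M(a+b)-M(a)-M(b)|\le C(1+a+b)^{2/3}\qquad(a,b\ge0).$$
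It follows that $\lim_j2^{-j}M(2^ja)$ exists and is within $C(1+a)^{2/3}$ of $M(a)$. The limit is additive and nonnegative, so it equals $\gamma a$ for some $\gamma\ge0$. By (2), $M(L)\ge L/(C\beta)$, which is much larger than $L^{2/3}$. Hence $\gamma>0$. $\square$

From now on $L=n^{1/(d(d+2))}$ and $\ell=\frac12L(n\max f)^{-1/d}$. A point of $S$ is *deep* if its distance to $\partial S$ is at least $n^{-2/(5d)}$. Note that $L^2n^{-1/d}\le n^{-1/(2d)}$.

**Lemma 3.** *With probability tending to one, for every deep $x$ and every $y$ with $|x-y|\le\ell$,*
$$\big|\tau_X(x,y)-\gamma n^{1/d}\rho(x,y)\big|\le CL^{2/3},$$
*and the corresponding shortest paths stay within $Cn^{-1/(2d)}$ of $x$.*

*Proof.* Take a Poisson process of intensity $nf$ and rescale it by $(nf(z))^{1/d}$ around a deep point $z$. On $\mathcal B(0,2L^2)$ its intensity is $\lambda=1+O(L^2n^{-1/d})$. Its likelihood ratio with respect to the unit process there has second moment
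$$\exp\int(\lambda-1)^2\le\exp(CL^{2d+4}n^{-2/d})\le C.$$
By the Cauchy–Schwarz inequality, $\mathcal F_L$ fails with probability at most $C\exp(-L^{1/30}/2)$. Conditioning on having $n$ points multiplies this bound by at most $C\sqrt n$. We may therefore apply Lemma 2 to the sample at all points $z$ of an $n^{-1/d}$-net of the deep points simultaneously.

If $z$ is the net point nearest to $x$, then **H2** gives
$$n^{1/d}\rho(x,y)=(nf(z))^{1/d}|x-y|+O(L^2n^{-1/d}),$$
and the result follows. $\square$

**Lemma 4.** *Let $\delta=n^{-1/(4d)}$. On the event of Lemma 1:*

*(i) the graph distance from $i$ to $j$ in $K_n(X)$ is $\lesssim1+n^{1/d}|X_i-X_j|$;*

*(ii) every observation that is not deep is peeled, and no observation at distance at least $\delta/2$ from $\partial S$ is peeled.*

*Proof.* Join $X_i$ to $X_j$ by a curve in $S$ of length at most $C|X_i-X_j|$. By Lemma 1(c), the observations whose cells meet the curve span a connected subgraph. They lie within $r$ of the curve, so Lemma 1(a) bounds their number. This proves (i).

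By Lemma 1(d), exposed vertices lie within $v$ of $\partial S$. Peeled vertices therefore lie within $(p+1)v=o(\delta)$ of $\partial S$.

Now let $z\in\partial S$. By Lemma 1(b), the point $z-r\nabla g(z)$ is outside the polyhedron, and there is an observation within $r$ of $z$. The segment between these two points meets the boundary of the polyhedron, which is a subcomplex. So some exposed vertex lies within $2r$ of $z$. By (i), an observation that is not deep is at graph distance $\lesssim n^{3/(5d)}$ from an exposed vertex, and this is less than $p$. $\square$

*Proof of Theorem 1.* We work on the events of Lemmas 1 and 3.

For the lower bound, cut any path from $i$ to $j$ into pieces as follows.

- From a vertex that is not deep, take a single edge. Its weight is $k$, whereas $\gamma n^{1/d}\rho\le Ck^{1/d}\le k$ between its endpoints.
- From a deep vertex, follow the path until it first reaches Euclidean distance at least $\ell/2$ from that vertex. The distance reached is at most $\ell$. By Lemma 3, this piece has weight at least $(1-CL^{-1/3})\gamma n^{1/d}\rho$, with $\rho$ evaluated at its endpoints.

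A last, incomplete piece has endpoints at $\rho$-distance at most $C\ell$. The triangle inequality gives $\hat\rho(i,j)\ge\rho(X_i,X_j)-CL^{-1/3}$.

For the upper bound, apply the map $x\mapsto x+\delta\nabla g(x)$ to a shortest curve for $\rho$ from $X_i$ to $X_j$. The image stays in $S$ at distance at least $\delta$ from $\partial S$, and its $\rho$-length is at most $\rho(X_i,X_j)+C\delta$. Cut it into $O(1/\ell)$ arcs of Euclidean length at most $\ell$, and concatenate the paths given by Lemma 3.

By Lemmas 1(d) and 4(ii), their edges belong to $K_n(X)$ and have weight $1$. By Lemma 4(i), joining the two ends to $i$ and $j$ costs $\lesssim n^{1/d}\delta$. Thus
$$\hat\rho(i,j)\le\rho(X_i,X_j)+CL^{-1/3}+n^{o(1)}\delta .$$
The last term is $o(L^{-1/3})$. $\square$

## 3 Density support estimation without coordinates

We now turn the estimated distances into a support and a density.

Let $\mathcal M_j$ be the class of models such that $S\subset\mathcal B(0,j)$, the reach of $\partial S$ is at least $1/j$, and $f|_S$ is $j$-Lipschitz with values in $[1/j,j]$. Every model belongs to some $\mathcal M_j$.

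Given $K_n(X)$, a *fit* is a model $(\hat S,\hat f)$ together with points $\hat X_1,\dots,\hat X_n\in\hat S$ such that:

- the points are $(1/\ln n)$-dense in $\hat S$;
- their distances in the metric of $(\hat S,\hat f)$ agree with $\hat\rho$ to within $1/\ln n$.

Choose a fit whose model lies in $\mathcal M_j$ with $j$ as small as possible. If there is no fit, choose arbitrarily. There are finitely many complexes on $n$ vertices, so this defines an estimator based on $K_n(X)$ alone.

**Theorem 2.** *Assume **H1**–**H3**.*

*(i) If two models in $\mathbb R^d$, $d\ge2$, are not conformally equivalent, then $d_{TV}(K_n(X),K_n(X'))\to1$.*

*(ii) Let $d\ge3$ and $\varepsilon>0$. With probability tending to one, there is a Möbius transformation $\chi$ such that*
$$\max_i|\chi(\hat X_i)-X_i|+V\big(\chi(\hat S)\,\Delta\,S\big)+\|\chi_*\hat f-f\|_1\le\varepsilon .$$

Both parts follow from a deterministic lemma.

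**Lemma 5.** *Let $(S_n,f_n)\in\mathcal M_j$ have metrics $\rho_n$. Let $(x_{n,i})_i$ and $(y_{n,i})_i$ be finite families of points, $o(1)$-dense in $S$ and $S_n$ respectively, with*
$$\max_{i,l}|\rho(x_{n,i},x_{n,l})-\rho_n(y_{n,i},y_{n,l})|\to0 .$$
*Then there is a bi-Lipschitz embedding $\psi:S\to\mathbb R^d$, conformal in the interior and Möbius if $d\ge3$, such that along a subsequence*
$$\max_i|\psi(x_{n,i})-y_{n,i}|+V(S_n\Delta\psi(S))+\|f_n-\psi_*f\|_1\to0 .$$

*Proof.* The metrics $\rho_n$ are uniformly comparable to the Euclidean distance. At short range this follows from the bound on the reach, and at long range from connectedness and boundedness. Along a subsequence, the sets $\{(x_{n,i},y_{n,i})\}_i$ therefore converge in Hausdorff distance to the graph of a bi-Lipschitz embedding $\psi$, and $S_n\to\psi(S)$. We may also assume that $j$-Lipschitz extensions of $f_n|_{S_n}$ converge locally uniformly to a function $F$.

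Every point outside $S_n$ belongs to an open ball of radius $1/(2j)$ disjoint from $S_n$. Hence each compact subset of the interior of $\psi(S)$ is eventually contained in $S_n$. By invariance of domain, this interior is the image of the interior of $S$. The boundary $\psi(\partial S)$ has zero volume, so $V(S_n\Delta\psi(S))\to0$.

Let $x$ be interior to $S$. Passing to the limit in the assumption gives, as $y\to x$,
$$\rho(x,y)=\big(F(\psi(x))^{1/d}+o(1)\big)|\psi(x)-\psi(y)| .$$
So $D\psi$ is almost everywhere a similarity of ratio $(f/F\circ\psi)^{1/d}$. Its determinant has constant sign, because $\psi$ is a homeomorphism of a connected domain.

A Lipschitz map with these properties is holomorphic or antiholomorphic if $d=2$, by Weyl's lemma. If $d\ge3$ it is a Möbius transformation, by Reshetnyak's form of Liouville's theorem [13]. The value of the Jacobian shows that $\psi_*f=F$ on $\psi(S)$, which gives the convergence in $L^1$. $\square$

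*Proof of Theorem 2.* Call a configuration *good* for a model if it satisfies Lemma 1(b) and the inequality of Theorem 1. Samples are good with probability tending to one.

(i) Suppose that, for infinitely many $n$, the two models have good configurations with the same complex. Lemma 5, applied with $(S_n,f_n)=(S',f')$, gives a conformal equivalence, which is excluded. So for large $n$ the two sets of complexes arising from good configurations are disjoint. This proves (i).

(ii) Let $(S,f)\in\mathcal M_j$. For a good configuration, the true model and sample form a fit. Hence $(\hat S,\hat f)\in\mathcal M_j$. Suppose the conclusion fails for good configurations of arbitrarily large size, and apply Lemma 5 to these configurations and their fits. The Möbius map $\chi=\psi^{-1}$ is finite on $\psi(S)$, so it is smooth on a neighborhood of $\psi(S)$, which eventually contains $\hat S$. All three errors then tend to zero along a subsequence, a contradiction. $\square$

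*Remark 1:* By exchangeability, the vertex labels carry no information about the model. Part (i) thus also holds for unlabelled complexes.

## 4 Conformal invariance of $K_n(X)$ in the plane

In this section $d=2$, and we identify $\mathbb R^2$ with $\mathbb C$. We prove that Theorem 2(i) cannot be improved.

**Theorem 3.** *Assume **H1**–**H3**, and let $\phi$ be a conformal equivalence between two planar models. For large $n$, their samples $X$ and $X'$ can be coupled so that, with probability at least $1-n^{-1/200}$:*

- *$K_n(X)=K_n(X')$;*
- *$|X_i'-\phi(X_i)|\le n^{-9/10}$ for all $i$, and $X_i'=\phi(X_i)$ for all but $n^{1/40}$ indices.*

**Corollary 1.** *Under **H1**–**H3** with $d=2$, the dichotomy (1) holds. If $S$ and $S'$ are simply connected and satisfy **H1**, then for every model $(S,f)$ there is a model $(S',f')$ such that $d_{TV}(K_n(X),K_n(X'))\to0$.*

We recall that a conformal diffeomorphism between bounded planar domains with $C^\infty$ boundaries extends to a $C^\infty$ diffeomorphism of their closures [4]. The corollary then follows from Theorems 2(i) and 3 and the Riemann mapping theorem. For instance, convexity of a planar support cannot be consistently tested from $K_n(X)$ when the density is unknown.

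We now prove Theorem 3. After a reflection, we may assume that $\phi$ is holomorphic. By the result just recalled, it is smooth up to the boundary and bi-Lipschitz.

The complex is determined by the signs of local tests. About $n$ of them concern cocircularity, and $\phi$ changes each with probability $\lesssim n^{-1}$. About $\sqrt n$ compare distances near the boundary, and $\phi$ changes each with probability $\lesssim n^{-1/2}$. A union bound is therefore not enough to justify the choice $X'=\phi(X)$. We will instead isolate about $N$ conditionally independent signs whose probabilities change by $O(1/N)$, for a large $N$. Their joint law then changes by only about $N^{-1/2}$.

### 4.1 Tests and their distortion

A *circle test* is a set of four indices. A *distance test* is a set of three indices, one of them marked. To a test $T$ we attach the polynomial $Q_T$ given, respectively, by
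$$Q(a,b,c,e)=\operatorname{Im}\big[(c-a)(e-b)\overline{(c-b)(e-a)}\big],\qquad Q(a;b,c)=|a-b|^2-|a-c|^2 .$$
The marked point comes first, and unmarked indices are taken in increasing order. Up to sign, the first polynomial is the usual in-circle determinant. It is alternating, and its sign distinguishes the two sides of the circle through $a,b,c$.

For $i\in T$, let $\Gamma_{T,i}$ be the circle or line on which $Q_T$ vanishes as a function of $x_i$. Let $P_{T,i}$ be the product of the mutual distances of the other points. Then
$$|Q_T(x)|\ge\tfrac12P_{T,i}\operatorname{dist}(x_i,\Gamma_{T,i}).\tag{4}$$
For a distance test this is immediate. For a circle test, let the other three points span a triangle of area $\mathcal A$, circumcenter $z_0$ and circumradius $\varrho$. Then (4) follows from $|Q_T|=2\mathcal A\,\big||x_i-z_0|^2-\varrho^2\big|$ and $P_{T,i}=4\mathcal A\varrho$.

We will also use that, for any circle or line $\Gamma$,
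$$V\big(\{z:\operatorname{dist}(z,\Gamma)\le\eta\}\cap\mathcal B(x,u)\big)\le C\eta u.\tag{5}$$

A test *changes sign* at $x$ if $Q_T(x)Q_T(\phi(x))<0$.

**Lemma 6.** *If $T$ changes sign at a configuration of interior points of $S$, then for every $i\in T$,*
$$\operatorname{dist}(x_i,\Gamma_{T,i})\le C\prod_{j\in T\setminus\{i\}}|x_j-x_i| .$$

*Proof.* The function $G(z,z')=(\phi(z)-\phi(z'))/(z-z')$, extended by $\phi'$ on the diagonal, is holomorphic and nowhere zero. We have
$$\partial_z\log G=\frac{\phi'(z)}{\phi(z)-\phi(z')}-\frac1{z-z'},\qquad
\partial_z\partial_{z'}\log G=\frac{\phi'(z)\phi'(z')}{(\phi(z)-\phi(z'))^2}-\frac1{(z-z')^2}.$$
Both are bounded. Near the diagonal, this follows from Taylor's formula with third-order remainder, along an interior curve of length at most $C|z-z'|$. Integrating along such curves gives
$$\frac{G(a,b)}{G(a,c)}=\exp O(|b-c|),\qquad\frac{G(a,c)G(b,e)}{G(b,c)G(a,e)}=\exp O(|a-b||c-e|).$$

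For a distance test, $Q=2|a-b||a-c|\sinh\vartheta$ with $\vartheta=\ln(|a-b|/|a-c|)$. The map $\phi$ changes $\vartheta$ by $O(|b-c|)$.

For a circle test, $Q=|c-a||e-b||c-b||e-a|\sin\vartheta$, where $\vartheta$ is the argument of $\frac{(c-a)(e-b)}{(c-b)(e-a)}$. The map $\phi$ changes $\vartheta$ by $O(|a-b||c-e|)$.

In both cases, a change of sign forces $|Q_T|$ to be at most $C$ times the product of all mutual distances. Now apply (4). $\square$

### 4.2 Localization

A small triangle near $\partial S$ can have a very large circumcircle. We must show that its emptiness can still be checked nearby. Put
$$R=n^{-1/8},\qquad w_0=n^{-3/8}\ln n,\qquad w=w_0\ln n,\qquad h=w_0^2/R .$$
Since $w_0^3/R=(\ln n)^3/n$, on the event of Lemma 1 any set of the form in (a) that meets $S$ in area at least $w_0^3/(CR)$ contains an observation.

**Lemma 7.** *Fix $A>0$. For any planar model, with probability at least $1-n^{-1/9}$, the conclusions of Lemma 1 and the following statements hold.*

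*(i) Every edge of $D_k(X)$ is a side of a Delaunay triangle of diameter at most $3v$.*

*(ii) Let $a,b,c$ be observations at mutual distances at most $Ar$. If one of the two open sides of their circumcircle contains no observation of $\mathcal B(a,2w_0)$, then $abc$ is a Delaunay triangle. If $\operatorname{dist}(a,\partial S)\ge v$, the same holds with $\mathcal B(a,v)$.*

*Proof.* We work on the event of Lemma 1.

(i) Let $ab$ be an edge, so that $|a-b|=o(v)$. The centers of empty discs through $a,b$ form a closed interval $J$ of the bisector. Each finite endpoint of $J$ gives a Delaunay triangle.

If the midpoint $m$ of $ab$ is not in $J$, consider the endpoint nearest to $m$. Its third vertex lies on the minor arc $ab$, so this triangle has diameter $|a-b|$.

If $m\in J$, choose a unit vector $\xi$ along the bisector with $\langle\nabla g(a),\xi\rangle\ge0$. Then $m+v\xi$ is within $o(v)$ of $S$, hence within $o(v)$ of an observation. So it is not in $J$, and $J$ has an endpoint within $v$ of $m$.

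(ii) First suppose that $\operatorname{dist}(a,\partial S)\ge v$ and that one side contains no observation of $\mathcal B(a,v)$. Every disc of diameter $v$ with $a$ on its boundary contains an observation. So that side is the inside, and its diameter is less than $v$. It is therefore empty.

For the general statement, let $\varrho$ be the circumradius. There are three cases.

*Case 1: $\varrho\ge R$.* The side in question contains a disc $D$ of radius $R$ tangent to the circumcircle at $a$. Suppose that $g(a)>h$. Let $\nu$ be the inner unit normal of $D$ at $a$, and let $\xi$ be a unit tangent vector with $\langle\nabla g(a),\xi\rangle\ge0$. The rectangle
$$\{a+x\xi+y\nu:\ 0\le x\le w_0/2,\ h/4\le y\le h/2\}$$
lies in $D\cap\mathcal B(a,w_0)$, since $x^2+y^2<2Ry$ there. It lies in $S$, since $g\ge h/2-Cw_0^2>0$ there. Its area is $w_0^3/(8R)$, a contradiction.

So $a$ is within $h$ of $\partial S$. The same argument applies to $b$. Moreover, the distance from $c$ to the line $ab$ is $|c-a||c-b|/(2\varrho)\le Cr^2/R$. The expected number of triples with these properties is at most
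$$Cn^3\cdot h\cdot hr\cdot r^3/R\lesssim n^{-1/8}.$$
We exclude the event that there is one.

*Case 2: $\varrho<R$ and the side is the outside.* The circumdisc lies in a disc of radius $R$ with $a$ on its boundary. On the other hand, $S$ contains a disc of fixed radius $R_0$ with $a$ on its boundary. The areas of these two discs inside $\mathcal B(a,w_0)$ differ by
$$\int_0^{w_0}2x\Big(\arccos\frac x{2R_0}-\arccos\frac x{2R}\Big)dx\ge\frac{w_0^3}{6R}.$$
So the outside contains an observation of $\mathcal B(a,w_0)$, a contradiction.

*Case 3: $\varrho<R$ and the side is the inside $D$.* Suppose that $D$ contains an observation $e$. Then $\lambda=|e-a|\in[2w_0,2R]$. Put $u=w_0\lambda/(8R)\le w_0/4$.

Take $z\in[a,e]$ with $x=|z-a|\in[w_0/2,w_0]$. Its distance to $\partial D$ is at least $x(\lambda-x)/(2\varrho)\ge u$. Since $g(a),g(e)\ge0$, we also have $g(z)\ge-Cx(\lambda-x)$, so $\operatorname{dist}(z,S)=o(u)$.

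Thus $\mathcal B(z,u)$ lies in $D\cap\mathcal B(a,2w_0)$ and meets $S$ in area at least $u^2/C$. We can choose at least $w_0/(4u)$ disjoint such discs. Their total area in $S$ is at least $w_0^3/(CR)$, a contradiction. Hence $D$ is empty. $\square$

Fix a square grid of side $r/100$, and let $\bar X_i$ be the center of the square containing $X_i$. An index is *outer* if $\operatorname{dist}(\bar X_i,\partial S)\le r$. A set of indices is *tight* if its centers have diameter at most $r$. The *listed* tests are of two kinds.

- *Short tests* are the tight circle tests, and the tight distance tests whose indices are all outer.
- *Long tests* are the circle tests that are not tight, but consist of a tight triple of outer indices and a fourth index whose center is within $w$ of one of theirs.

The list depends only on $\bar X$. We use the same list for $X$ and for $\phi(X)$.

**Lemma 8.** *There is a deterministic map $\Psi$ such that, with probability at least $1-2n^{-1/9}$, for both $Z=X$ and $Z=\phi(X)$,*
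$$K_n(Z)=\Psi\big(\bar X,(\operatorname{sign}Q_T(Z))_{T\text{ listed}}\big).$$

*Proof.* Apply Lemma 7 to both models, with $A$ large enough. Distances between observations, and distances to the boundary, are comparable in the two models. The map $\Psi$ works in three steps.

First, examine the triples whose centers have diameter at most $r/2$. Keep a triple if the listed circle tests containing it put all their fourth points on the same side of its circumcircle. Delaunay triples are clearly kept. Conversely, every kept triple is Delaunay by Lemma 7(ii). Indeed, if its three indices are outer, the list covers all points of $Z$ within $2w_0$ of it. Otherwise one vertex is farther than $v$ from the boundary, and the list covers all points of $Z$ within $v$ of this vertex.

By Lemmas 1(b) and 7(i), all triangles of $K_n(Z)$ have been kept, and all its edges are sides of kept triples.

Second, decide for each such side $ij$ whether it belongs to $K_n(Z)$.

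- If $|\bar X_i-\bar X_j|>r/10$, it does not, by Lemma 1(b).
- Otherwise, if $\operatorname{dist}(\bar X_i,\partial S)>r/2$, it does, by Lemma 1(d).
- In the remaining case, note that the $k$ nearest neighbors of $Z_i$ have centers within $r/10$ of $\bar X_i$. For every other index $l$ with such a center, the distance tests on $\{i,j,l\}$ are listed. Their signs decide whether $Z_j$ is among the $k$ nearest neighbors of $Z_i$. The same holds with $i$ and $j$ exchanged.

Third, output all vertices, the accepted edges, and the kept triples whose three sides are accepted. $\square$

### 4.3 Nearly degenerate tests are isolated

Put
$$N=n^{1/80},\qquad\eta_T=Nr^{|T|-1},\qquad t=10Nr^2,\qquad s=r/N^2 .$$
The *pivot* of a short test $T$ is its largest index $i$, and we write $\Gamma_T=\Gamma_{T,i}$. The test is *critical* if $\operatorname{dist}(X_i,\Gamma_T)<\eta_T$. By Lemma 6, every short test that changes sign is critical.

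A test is *unstable* if $Q_T$ can be made to vanish by moving each of its points by at most $t$.

**Lemma 9.** *The expected number of critical tests is $\lesssim N$. Outside an event of probability $\lesssim1/N$, no long test changes sign, and every critical test $T$, with pivot $i$, has the following properties.*

*(a) The observations within $10r$ of $X_i$ are at mutual distances at least $s$.*

*(b) $X_i$ is farther than $t$ from $\partial S$ and from the grid lines.*

*(c) No other listed test sharing an index with $T$ is unstable.*

*Proof.* Since $f$ is bounded, the expected number of $m$-tuples of distinct observations in a set is at most $Cn^m$ times its Lebesgue measure. We repeatedly use (5), $nr^2\lesssim1$ and $nw^3\lesssim n^{-1/8}$.

Integrate over the pivot first. The expected numbers of critical circle tests and critical distance tests are at most, respectively,
$$Cn^4\cdot r^4\cdot r\,(Nr^3)\lesssim N,\qquad Cn^3\cdot r\cdot r^2\cdot r\,(Nr^2)\lesssim N .$$

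Suppose that a long test, with tight triple $a,b,c$ and fourth point $e$, changes sign. By Lemma 6, $c$ lies within $Cr^2w$ of the circle through $a,b,e$. The expected number of such tests is at most
$$Cn^4\cdot r\cdot r^2\cdot w^2\cdot r^3w\lesssim nw^3\lesssim n^{-1/8}.$$

**Proof of (a).** Add to the count of critical tests the requirement of a nearby pair at distance less than $s$. If the pair consists of the pivot and another point of $T$, (5) gives a factor $Cs/r$. If it consists of two other points of $T$, the factor is $C(s/r)^2$. If it contains a point outside $T$, the factor is $\lesssim ns^2$. So (a) fails with probability $\lesssim Ns/r=1/N$.

**Proof of (b).** The condition $\operatorname{dist}(X_i,\Gamma_T)<\eta_T$ is invariant under translation of the whole tuple. We may therefore integrate over relative positions first, and over the position of the pivot last. The pivot ranges over $S$ for a circle test, and over a boundary strip of width $2r$ for a distance test. In both cases the forbidden positions form a fraction at most $Ct/r$ of the area. So (b) fails with probability $\lesssim Nt/r\lesssim N^2n^{-1/2}$.

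**Proof of (c).** We count pairs $(T,T')$ where $T$ is critical and satisfies (a), and $T'\ne T$ is listed, unstable and shares an index with $T$. Differentiating the product formulas for $Q$ shows that $|Q_{T'}(X)|\le Ctrw^2$ for a circle test, and $|Q_{T'}(X)|\le Ctr$ for a distance test. There are three cases.

*Case 1: $T'$ is short with an index outside $T$, or $T'$ is long and its tight triple meets $T$.* We can choose $j\in T'\setminus T$ so that the other points of $T'$ lie within $10r$ of $X_i$. For a long test, take its fourth index if that index is not in $T$. Otherwise all four points are within $10r$ of $X_i$, and any index of $T'\setminus T$ will do. Such an index exists because $T'$ is not tight.

By (a) and (4), $X_j$ lies within $Ctrw^2/s^3$ of $\Gamma_{T',j}$. It also lies within $2w$ of $X_i$. Integrating over $X_j$ first, the expected number of these pairs is
$$\lesssim N\cdot n\,w\cdot trw^2/s^3\lesssim N^8nw^3\lesssim n^{-1/40}.$$

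*Case 2: $T'$ is long and shares only its fourth point $e$ with $T$.* Write its other points as $a$, $a+y$, $a+z$. For fixed $y,z$, (4) and (5) confine $e-a$ to a set of area at most $Ctrw^3/(|y||z||y-z|)$. Moreover,
$$\iint_{|y|,|z|\le2r}\frac{dy\,dz}{|y||z||y-z|}\le Cr .$$
The expected number of these pairs is therefore $\lesssim N\cdot n^3tr^2w^3\lesssim N^2n^{-1/8}$.

*Case 3: all indices of $T'$ belong to $T$.* Then $T'$ is a distance test.

Suppose that $T$ is a circle test. Criticality gives $|Q_T|\le C\eta_Tr^3$. Apply (a), (4) and (5), first to the point of $T\setminus T'$ and then to a point of $T'$. The expected number of pairs is at most
$$Cn^4r^2\cdot r\frac{tr}s\cdot r\frac{\eta_Tr^3}{s^3}\lesssim N^{10}n^{-1/2}.$$

Suppose instead that $T$ is a distance test. Its marked index differs from that of $T'$, so the three sides of the triangle agree to within $Ct$. They have length at least $s\gg t$. Given two vertices, the third lies in a set of area at most $Ct^2$. The expected number of pairs is at most $Cn^3\cdot r\cdot r^2\cdot t^2\lesssim N^2n^{-1/2}$.

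All the failure probabilities are $\lesssim1/N$. $\square$

### 4.4 The coupling

*Proof of Theorem 3.* **First step: a partial record of the sample.** We inspect $X_1,\dots,X_n$ in order and declare each of them *revealed* or *hidden*.

Before inspecting $X_i$, consider every test $T$ with largest index $i$ whose other points are revealed and at mutual distances at least $s$. The curve $\Gamma_{T,i}$ is then known. It is a line or a circle of radius at least $s/2\gg\eta_T$.

By a fixed measurable rule, cut this curve into half-open arcs with lengths between $\eta_T$ and $2\eta_T$. The normals at the cuts partition the band $\{\operatorname{dist}(\cdot,\Gamma_{T,i})<\eta_T\}$ into *sectors* of diameter at most $5\eta_T$.

A sector is *admissible* if it lies in $S$ and in the interior of one grid square, and if $T$ would be a short test were $X_i$ in that square. It is *clean* if it is admissible and meets no admissible sector of another test. The clean sectors are disjoint.

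If $X_i$ falls in a clean sector $\Sigma_i$, we hide it, and record only $\Sigma_i$ and its test $T_i$. Otherwise we reveal and record $X_i$. Let $\mathcal R$ be the complete record. It determines $\bar X$.

The clean sectors at each step depend only on the earlier part of the record. Consequently, given $\mathcal R$, the hidden points are independent, with laws $\mu(\cdot\mid\Sigma_i)$. Each $T_i$ is critical, so the number $H$ of hidden points satisfies $\mathbb EH\lesssim N$.

For each hidden $i$, put
$$B_i=\operatorname{sign}Q_{T_i}(X),\qquad B_i'=\operatorname{sign}Q_{T_i}(\phi(X)).$$

**Second step: the record and these signs determine the complexes.** Let $Y$ be obtained from $X$ by replacing each hidden point by a fixed point of its sector. Then $Y$ is a function of $\mathcal R$. We claim that, on the event of Lemma 9, every listed test $T$ other than the $T_i$ satisfies
$$\operatorname{sign}Q_T(X)=\operatorname{sign}Q_T(\phi(X))=\operatorname{sign}Q_T(Y).\tag{6}$$

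Suppose first that $T$ contains a hidden index. By Lemma 9(c), it is not unstable. As $|Y_j-X_j|\le t$ for all $j$, its signs at $X$ and $Y$ agree. It does not change sign under $\phi$ either. For a long test this is part of Lemma 9, and a short test that changes sign is unstable by Lemma 6.

Suppose now that all points of $T$ are revealed, so that $Q_T(X)=Q_T(Y)$. Assume that $T$ changes sign. Then it is short and critical; let $i$ be its pivot. By Lemma 9(a), $T$ was considered at step $i$. By Lemma 9(b), the sector containing $X_i$ is admissible.

If this sector met an admissible sector of another test $T'$, the two would lie in the same grid square. So $T'$ would be a short test containing $i$, with $\operatorname{dist}(X_i,\Gamma_{T'})\le5\eta_T+\eta_{T'}\le t$. This contradicts Lemma 9(c). The sector is therefore clean, and $X_i$ is hidden, a contradiction. This proves (6).

By (6) and Lemma 8, there is a single deterministic map $\Phi$ such that, outside an event of probability $\lesssim1/N$,
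$$K_n(X)=\Phi(\mathcal R,B),\qquad K_n(\phi(X))=\Phi(\mathcal R,B').\tag{7}$$

**Third step: comparison of the signs.** Given $\mathcal R$, both $B_i$ and $B_i'$ are functions of $X_i$ alone. Each of the vectors $B$ and $B'$ therefore has conditionally independent coordinates. Let $p_i$ and $p_i'$ be the conditional probabilities that $B_i=1$ and $B_i'=1$.

The curve $\Gamma_{T_i}$ cuts $\Sigma_i$ into two parts whose masses have ratio $1+o(1)$. So $p_i\in[1/3,2/3]$. By Lemma 6, $B_i\ne B_i'$ requires $X_i$ to be within $C\eta_{T_i}/N$ of this curve. So $|p_i-p_i'|\le C/N$.

The Kullback–Leibler divergence of the conditional law of $B'$ from that of $B$ is thus at most
$$\sum_{i\text{ hidden}}\frac{(p_i-p_i')^2}{p_i(1-p_i)}\le\frac{CH}{N^2}.$$
By Pinsker's and Jensen's inequalities,
$$d_{TV}\big((\mathcal R,B),(\mathcal R,B')\big)\le\frac{C\sqrt{\mathbb EH}}N\lesssim N^{-1/2}=n^{-1/160}.$$

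Take a maximal coupling of these two laws, and complete each side to a full sample using its conditional law. We obtain two samples $X,\tilde X$ of the model $(S,f)$ such that, outside an event of probability $\lesssim n^{-1/160}$,
$$(\mathcal R,B)(X)=(\mathcal R,B')(\tilde X).$$
Set $X'=\phi(\tilde X)$. This is a sample of $(S',f')$.

If the displayed equality holds and both $X$ and $\tilde X$ satisfy (7), then $K_n(X)=K_n(X')$. For revealed indices, $X_i'=\phi(X_i)$. For hidden indices, $X_i$ and $\tilde X_i$ lie in the same sector, so $|X_i'-\phi(X_i)|\le Ct\le n^{-9/10}$. Finally, $P(H>n^{1/40})\lesssim n^{-1/80}$ by Markov's inequality. The total failure probability is at most $n^{-1/160+o(1)}\le n^{-1/200}$. $\square$

*Remark 2:* The coupling matches positions as well as complexes. Any further random construction depending only on the complex, such as percolation, an Ising model or a random walk, can therefore be made to coincide on the two samples, on vertices that correspond under $\phi$ to within $n^{-9/10}$. The density must be transported by $\phi$. We do not address the conjecture of [5] that limiting crossing probabilities are independent of the density.

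## 5 Conclusion and further works

Under **H1**–**H3**, the restricted Delaunay complex keeps the conformal geometry of the distribution, and not only the topology of its support. In dimension at least three, erasing the coordinates asymptotically costs at most a Möbius transformation. In the plane it costs exactly a conformal map, so the complex cannot identify the shape of a simply connected support when the density is unknown. None of these results requires the complex to be homeomorphic to the support.

Several questions remain open.

- For $d\ge3$, Möbius maps preserve small empty balls, and hence the complex away from the boundary. We do not know whether the boundary layer reduces the remaining ambiguity to a similarity.
- The metric $\hat\rho$ is computed by shortest paths once $\gamma$ is known, but the estimator of Theorem 2(ii) comes with neither an efficient algorithm nor a rate. The exponents in Theorems 1 and 3 have not been optimized.
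- Theorem 3 is proved for $k=n^{o(1)}$. It would be interesting to find the number of neighbors at which the Euclidean shape of a planar support becomes visible.
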